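# Moments of Sum-Product Networks after Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Gordon showed that the posterior moments of all the weights of a sum-product network (SPN) $\mathcal S$ can be computed in $O(|\mathcal S|)$ time after one observation. We extend their theorem to a batch of $D$ observations, for the same networks and the same Dirichlet priors. The cost is governed by a load parameter $\beta\le DL/a$, where $L$ is the largest number of sum nodes in an induced tree and $a$ is the smallest hyperparameter. We estimate all edge moments and the marginal likelihood to accuracy $\varepsilon$ in time $|\mathcal S|\,D^{1+O(\beta)}\varepsilon^{-2}\log^2D$. At bounded load this is linear in the network and polynomial in the batch size. The algorithm combines 1) a reduction to a smooth interaction between independent trees, 2) a mean-field map whose response to Gaussian noise does not depend on the dimension, and 3) a noisy iteration of this map that yields importance weights of bounded variance. We also prove that exact computation is #P-hard for $D=2$ at arbitrarily small load, and that a factor $2^{\Omega(\beta)}$ is necessary under the randomized exponential time hypothesis.

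## 1 Introduction

An SPN with fixed weights answers marginal queries in linear time [15]. Bayesian learning of the weights is harder, because the posterior is a mixture of exponentially many products of Dirichlet distributions. Moment matching methods replace this mixture by a single product, and so they need its moments. Rashwan et al. [16] computed these in linear time for tree-shaped networks, and Zhao and Gordon [19] did so for all directed acyclic graphs (DAGs). Both results concern one observation. Applying them $D$ times involves $D$ projections, and does not in general give the moments of the posterior given the whole batch.

Less is known for several observations. For a single sum node with $m$ children, Maennel [10] computes the posterior means exactly in time $O(3^D+m2^D)$, and shows that the problem is as hard as the permanent when $D$ grows. Sontag and Roy [17] study approximate sampling for the same one-node model. Nakamura et al. [13] treat a problem close to the case $D=2$, the variance of a circuit with random literal weights. They solve it in quadratic time for structured deterministic circuits and prove it intractable without the structure. Gibbs samplers for SPNs are in use [18], but we know of no bound on their mixing time.

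In this paper we treat an arbitrary batch on an arbitrary complete and decomposable DAG. In terms of the load $\beta$ defined in (1), the results are as follows.

| Setting | Cost of all edge moments |
|---|---|
| $D=1$, exact [19] | $O(\lvert\mathcal S\rvert)$ |
| any $D$, plain importance sampling (Section 3.1) | $\lvert\mathcal S\rvert\,D\,e^{O(\beta D)}\varepsilon^{-2}$ |
| **any $D\ge 2$ (Theorem 2)** | $\lvert\mathcal S\rvert\,D\,e^{O(\beta\log D)}\varepsilon^{-2}\log^2D$ |
| $D=2$, exact (Theorem 1) | #P-hard |
| any even $D$, approximate (Theorem 1) | a factor $2^{\Omega(\beta)}$ is needed, under randomized ETH |

For fixed even $D$ the exponent is optimal up to a constant factor. For growing $D$ a factor $\log D$ separates the two exponents.

The closest algorithmic work concerns other models. Koehler, Lee and Risteski [8] sample Ising models with few outlying eigenvalues. We borrow their idea of proposing from a tilt given by a mean-field equation, and of bounding the loss by a trace through Jensen's inequality. Moitra, Risteski and Rohatgi [12] sample low-rank convex tilts through mixtures of linear tilts. Both works search a fixed low-dimensional space. Our interaction is neither quadratic nor convex, and its rank can be of order $|\mathcal S|$. Eldan and Gross [5] show that low-complexity Gibbs measures are close to mixtures of product measures near mean-field fixed points. We need a mixture that can be sampled and that dominates the posterior at every point. Constructing it is the main new step (Lemma 4).

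## 2 Preliminaries

We write $|\mathcal S|$ for the number of nodes and edges, and $\|\cdot\|$ for the Euclidean or operator norm. As in [19], upper bounds count operations on real numbers. Arithmetic, comparisons, $\exp$, $\ln$, leaf evaluations, and uniform or Gaussian draws have unit cost. Lower bounds are in the Turing model, and use indicator leaves and polynomially bounded integer hyperparameters.

### 2.1 Sum-Product Networks

An SPN is a rooted DAG whose leaves are fixed univariate distributions. A product node multiplies the values of its children. A sum node $k$ has at least two children and computes $V_k=\sum_jw_{k,j}V_j$. The scope of a node is the set of variables below it. We assume that the children of a sum node have equal scopes (completeness), and that those of a product node have disjoint scopes (decomposability). The value of the root is $V(\mathbf x;\mathbf w)$. The letter $e=(k,j)$ always denotes an edge leaving a sum node.

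An *induced tree* $T$ is obtained by starting at the root and keeping one child of every sum node reached and all children of every product node reached. Let $c_T(\mathbf x)$ be the product of its leaves. Then [20]

$$V(\mathbf x;\mathbf w)=\sum_Tc_T(\mathbf x)\prod_{e\in T}w_e .$$

For any positive weights with $V>0$, normalized or not, these terms define a distribution on trees. After one bottom-up pass we can sample it top-down, choosing child $j$ of $k$ with probability $w_{k,j}V_j/V_k$. The probability that $e\in T$ is $\lambda_e=w_e\,\partial\ln V/\partial w_e$, and the probability that $k\in T$ is $\lambda_k=\sum_j\lambda_{k,j}$. Back-propagation gives all of these in $O(|\mathcal S|)$ time [2, 19].

### 2.2 Priors and Load

The prior is $\mathrm{Dir}(\boldsymbol\alpha)$, a product of independent Dirichlet distributions, one for each sum node, with hyperparameters $\alpha_e>0$. Put $\alpha_k=\sum_j\alpha_{k,j}$ and $\bar w_{k,j}=\alpha_{k,j}/\alpha_k$. Given $\mathbf x_1,\dots,\mathbf x_D$, the marginal likelihood is

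$$Z(\boldsymbol\alpha)=\mathbb E_{\mathbf w\sim\mathrm{Dir}(\boldsymbol\alpha)}\prod_{d=1}^DV(\mathbf x_d;\mathbf w),$$

which we assume is positive. We write $M_p(F)$ and $\mathrm{sd}_p(F)$ for the mean and standard deviation of $F(\mathbf w)$ under the posterior $p$.

Let $\mathcal I$ be the set of sum nodes and sum edges, and let $\rho_i=\ln(1+1/\alpha_i)$ for $i\in\mathcal I$. Note that $\rho_k\le\rho_{k,j}$. The *load* is

$$\beta=D\max_T\sum_{e\in T}\rho_e. \tag{1}$$

One max-sum pass computes it. If every induced tree has at most $L$ sum nodes and every $\alpha_e\ge a$, then $\beta\le DL/a$. This bound does not depend on the width of the network.

## 3 Moment Computation for a Batch

### 3.1 The Posterior as a System of Interacting Trees

Let $\mathbf T=(T_1,\dots,T_D)$, and let $N_i$ be the number of these trees that contain $i\in\mathcal I$. Let $\mu$ be the law under which the trees are independent and $T_d$ has probability $c_{T_d}(\mathbf x_d)\prod_{e\in T_d}\bar w_e/V(\mathbf x_d;\bar{\mathbf w})$. Define

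$$h_i(N)=\sum_{t=0}^{N-1}\ln\Big(1+\frac t{\alpha_i}\Big),\qquad \mathcal H(\mathbf T)=\sum_eh_e(N_e)-\sum_kh_k(N_k).$$

The Dirichlet moment formula says that $\mathbb E\prod_ew_e^{N_e}=e^{\mathcal H(\mathbf T)}\prod_e\bar w_e^{N_e}$. Put $Z_*=\mathbb E_\mu e^{\mathcal H}$ and $\pi=\mu e^{\mathcal H}/Z_*$. Expanding each likelihood into trees gives

$$Z(\boldsymbol\alpha)=Z_*\prod_dV(\mathbf x_d;\bar{\mathbf w}),\qquad p=\sum_{\mathbf T}\pi(\mathbf T)\,\mathrm{Dir}\big((\alpha_e+N_e)_e\big). \tag{2}$$

We have $0\le h_i(N_i)\le\rho_iN_i^2/2\le D\rho_iN_i/2$. Both sums in $\mathcal H$ therefore lie in $[0,D\beta/2]$, and

$$|\mathcal H|\le D\beta/2. \tag{3}$$

So importance sampling from $\mu$ has overhead $e^{O(\beta D)}$. Our aim is to replace $D$ by $\log D$ in this exponent.

**Remark.** For $D=1$ we have $\mathcal H=0$, and (2) gives the exact linear time result of [19]. Writing $B_f(u,v)$ for the mean of $f$ under $\mathrm{Beta}(u,v)$,

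$$M_p(f(w_e))=(1-\lambda_k)B_f(\alpha_e,\alpha_k-\alpha_e)+\lambda_eB_f(\alpha_e+1,\alpha_k-\alpha_e)+(\lambda_k-\lambda_e)B_f(\alpha_e,\alpha_k-\alpha_e+1).$$

The formula printed in [19] merges the third term into the first, although trees that use a sibling of $e$ do change the law of $w_e$. For one sum node over two indicators with a uniform prior, it gives means $2/3$ and $1/2$ instead of $2/3$ and $1/3$. The correction does not affect the running time.

### 3.2 The Hardness of a Second Observation

The randomized exponential time hypothesis (ETH), together with the sparsification lemma [6, 4], gives constants $c_0,\delta_0>0$ with the following property. No bounded-error algorithm decides 3-SAT with $n$ variables and at most $c_0n$ clauses in time $O(2^{\delta_0n})$.

**Theorem 1.**

1. For every fixed $\beta_0>0$, computing the means $M_p(w_e)$ exactly is #P-hard under Turing reductions, even when $D=2$ and $\beta\le\beta_0$.
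2. Assume the randomized ETH. For every $c\ge1$ there is an $\eta>0$ such that the following holds for every even $D\ge2$. No algorithm for batches of size $D$ estimates a given mean $M_p(w_e)$ to additive error $\varepsilon$, with probability $2/3$, in expected time $O(2^{\eta\beta}(|\mathcal S|/\varepsilon)^c)$.

As in [7, 13], the hardness comes from two circuits that split the variables differently. Here they can interact only through the prior. The notation in the proof is local to it.

*Proof.* Multiplying the prior density by $w_e/\bar w_e$ raises $\alpha_e$ by one, so

$$M_p(w_e)=\bar w_e\,Z(\boldsymbol\alpha+\mathbf 1_e)/Z(\boldsymbol\alpha). \tag{4}$$

Posterior means thus determine how $Z$ changes as we raise the hyperparameters in unit steps. These steps never increase the load.

*The network.* Take a 3-CNF formula with $n$ variables. Split the variables into blocks $U_1,\dots,U_k$ of size at most $q$, and the clauses into groups $G_1,\dots,G_{k'}$. Let $\Sigma_j$ be the set of assignments to the variables of $G_j$ that satisfy $G_j$. We may assume it is nonempty.

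Fix an injective code $\{0,1\}^q\to\{0,1\}^\ell$. Given an assignment $\tau$, list its values on the variables of $U_i$ that occur in $G_j$, pad the list with zeros, and call its codeword $C_{ij}(\tau)$.

There are $\nu=kk'\ell$ positions $y=(i,j,t)$. For each, create a binary variable $X_y$ and two sum nodes $B_{y,0}$ and $B_{y,1}$, both over the two indicators of $X_y$. Set

$$A=\prod_i\ \sum_{\tau\in\{0,1\}^{U_i}}\ \prod_{j,t}B_{(i,j,t),C_{ij}(\tau)_t},\qquad A'=\prod_j\ \sum_{\tau\in\Sigma_j}\ \prod_{i,t}B_{(i,j,t),C_{ij}(\tau)_t}.$$

Each sum is a weighted sum node, omitted if it has one term. The root is a sum of $\mathbb I_{Y=0}A$ and $\mathbb I_{Y=1}A'$, where $Y$ is a new variable. This SPN is complete and decomposable, and we may take $L=1+\max(k,k')+\nu$.

Let $D=2r$. Every observation has all $X_y=1$, and exactly $r$ of them have $Y=0$.

A tree spells a word in $\{0,1\}^\nu$ through the nodes $B_{y,\cdot}$ it visits. There are $J=2^n\prod_j|\Sigma_j|$ ways to choose the assignments $\tau$ for one tree of $A$ and one of $A'$. The two words are equal exactly when the choices in $A'$ are restrictions of the assignment chosen in $A$. Hence the number of choices with equal words is the number of satisfying assignments.

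Give every edge the hyperparameter $a$, and call the marginal likelihood $Z_a$. Let $N_y$ count the words with a one at position $y$. Integrating out the root and the nodes $B_{y,\cdot}$ gives

$$Z_a=z_a\,\mathbb E\prod_yg(N_y)\,g(D-N_y),\qquad g(N)=\prod_{t=0}^{N-1}\frac{a+t}{2a+t}. \tag{5}$$

Here $z_a$ is the mean of $w^r(1-w)^r$ under $\mathrm{Beta}(a,a)$, an explicit rational number. The expectation is over the prior law of the choices of $\tau$.

*Part 1.* Take $r=1$, singleton blocks and groups, and the identity code with $q=\ell=1$. The choices are uniform and independent. So (5) reads

$$Z_a=z_a4^{-\nu}\,\Gamma\Big(1+\frac1{2a+1}\Big),$$

where $\Gamma$ is the probability generating function of the number of positions at which the two words agree.

Choose an integer $a_0\ge2L/\beta_0$ of polynomial size. By (4), polynomially many exact means give $Z_a/Z_{a_0}$ for $a=a_0,\dots,a_0+\nu$. All these queries have load at most $\beta_0$. Interpolation determines $\Gamma$ up to a factor, and $\Gamma(1)=1$ fixes the factor. The coefficient of degree $\nu$, multiplied by $J$, is the number of satisfying assignments.

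*Part 2.* Take $k'=k$, balanced blocks and groups, $q=\lceil n/k\rceil$ and $a=D$. Then $J\le2^{(1+3c_0)n}$.

A Hamming ball of radius $q/2$ in $\{0,1\}^{4q}$ has at most $2^{3q}$ points. Greedy selection therefore finds, in time $2^{O(q)}$, a code of length $4q$ and distance at least $q/2$. Repeating it gives distance $\Delta\ge12(\ln J+2)$ with length $\ell=O(n)$. Consequently

$$|\mathcal S|\le2^{c_1n/k}\,\mathrm{poly}(n),\qquad\beta\le L\le c_2k^2n,$$

where $c_1$ and $c_2$ depend only on $c_0$. The first bound also covers the construction time.

Suppose the formula is satisfiable. By Jensen's inequality at each sum node, all $D$ trees follow a given satisfying assignment with probability at least $J^{-r}$. Thus $Z_a\ge z_ag(D)^\nu J^{-r}$.

Suppose it is unsatisfiable. Each word from $A$ differs from each word from $A'$ in at least $\Delta$ positions, so $\sum_yN_y(D-N_y)\ge r^2\Delta$. The function $\ln\frac{a+t}{2a+t}$ has derivative at least $1/(6a)$ on $[0,a]$. Comparing the factors of $g(N)$ with the last $N$ factors of $g(D)$ gives

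$$g(N)g(D-N)\le g(D)\,e^{-N(D-N)/(6a)}.$$

Hence $Z_a\le z_ag(D)^\nu e^{-r\Delta/12}\le e^{-2}z_ag(D)^\nu J^{-r}$. An estimate of $Z_a$ within a factor 2 therefore decides satisfiability.

To obtain one, let $a'=10D^2L$. By (2) and (3), $Z_{a'}$ is within a factor $e^{1/20}$ of $\prod_dV(\mathbf x_d;\bar{\mathbf w})$, which we can compute. We pass from $a$ to $a'$ by at most $a'|\mathcal S|$ uses of (4). By (2), each mean involved is at least $1/(2a'|\mathcal S|)$. So accuracy $\varepsilon=1/(20(a'|\mathcal S|)^2)$ suffices, with medians used to make all queries succeed together.

The total time is $2^{\eta\beta}\,2^{(3c+2)c_1n/k}\,\mathrm{poly}(n)$. Choose $k\ge3(3c+2)c_1/\delta_0$ and $\eta=\delta_0/(3c_2k^2)$, neither of which depends on $D$. The time becomes $2^{2\delta_0n/3}\mathrm{poly}(n)$, a contradiction. ∎

### 3.3 Reduction to a Smooth Interaction

We now turn to the algorithm. Give each tree the vector $\xi(T)\in\mathbb R^{\mathcal I}$ with entries $\sqrt{2\rho_i}\,\mathbb I_{i\in T}$. Put

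$$s=s(\mathbf T)=\sum_d\xi(T_d),\qquad b=4\beta.$$

By (1), $\|\xi(T)\|^2\le b/D$.

**Lemma 1.** There is a $C^2$ function $H$ on $\mathbb R^{\mathcal I}$ with $\|\nabla^2H\|\le1$ and $\mathcal H(\mathbf T)=H(s(\mathbf T))$. On the convex hull of $0$ and the values of $s$, both $H$ and $\nabla H$ can be evaluated in $O(D|\mathcal S|)$ time.

*Proof.* Fix $i$, and set $h_i(N)=0$ for integers $N\le0$. The second differences $\delta_N=h_i(N+1)-2h_i(N)+h_i(N-1)$ lie in $[0,\rho_i]$. Let $q_N$ be the quadratic that agrees with $h_i$ at $N-1$, $N$ and $N+1$. For $t\in[0,1]$ define

$$h_i(N+t)=q_N(N+t)+(\delta_{N+1}-\delta_N)\chi(t),\qquad\chi(t)=(3t^2-2t^3)\,\frac{t(t-1)}2.$$

We have $(q_{N+1}-q_N)(N+t)=(\delta_{N+1}-\delta_N)t(t-1)/2$. So this piece agrees to second order with $q_N$ at $t=0$ and with $q_{N+1}$ at $t=1$, and the extension is $C^2$.

With $y=t-\frac12$ we have $|\chi''-\frac12|=|6y-20y^3|\le\frac32$. Therefore

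$$|h_i''|\le\tfrac12(\delta_N+\delta_{N+1})+\tfrac32|\delta_{N+1}-\delta_N|\le2\rho_i.$$

Take $H(s)=\sum_eh_e(s_e/\sqrt{2\rho_e})-\sum_kh_k(s_k/\sqrt{2\rho_k})$. Its Hessian is diagonal with entries in $[-1,1]$. On the stated set every argument lies in $[0,D]$, so each term costs $O(D)$. ∎

For $\theta\in\mathbb R^{\mathcal I}$ define

$$\varphi(\theta)=\ln\mathbb E_\mu e^{\langle\theta,s\rangle},\qquad\mu^\theta=\mu\,e^{\langle\theta,s\rangle-\varphi(\theta)}.$$

Under $\mu^\theta$ the trees are still independent. They are the trees of the same network with weights $\bar w_e\exp(\sqrt{2\rho_e}\,\theta_e+\sqrt{2\rho_k}\,\theta_k)$ for $e=(k,j)$. By Section 2.1, we can compute $\varphi(\theta)$ and $\nabla\varphi(\theta)=\mathbb E_{\mu^\theta}s$, and sample $\mu^\theta$, in $O(D|\mathcal S|)$ time. We call this amount of work a *sweep*.

The Hessian of $\varphi$ is the covariance of $s$ under $\mu^\theta$. The bound on $\xi$ and independence give, for all $\mathbf T$ and $\theta$,

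$$\|s\|^2\le bD,\qquad\|\nabla\varphi(\theta)\|^2\le bD,\qquad\operatorname{tr}\nabla^2\varphi(\theta)\le b. \tag{6}$$

### 3.4 A Mean-Field Map Computed by Differentiation

The mean-field equation $\theta=\nabla H(\nabla\varphi(\theta))$ may have many solutions, so we regularize it around a point $z$. Let $\Psi(m)=\|m\|^2-H(m)$, which satisfies $I\preceq\nabla^2\Psi\preceq3I$. Define

$$R_z(\theta)=\theta+\nabla\Psi(\nabla\varphi(\theta))-2z.$$

**Lemma 2.** For each $z$, the map $R_z$ has a unique zero $\theta^*(z)$. The map $P(z)=\nabla\varphi(\theta^*(z))$ satisfies

$$\|P(z)-P(z')\|^2\le2\langle z-z',P(z)-P(z')\rangle. \tag{7}$$

In particular it is 2-Lipschitz. For a standard Gaussian vector $g$ and any $\sigma>0$,

$$\mathbb E\langle\sigma g,P(z+\sigma g)-P(z)\rangle\le2b\sigma^2,\qquad\mathbb E\|P(z+\sigma g)-P(z)\|^2\le4b\sigma^2. \tag{8}$$

*Proof.* The convex conjugate $\Psi^*$ is $C^2$ and strongly convex, and $\nabla\Psi^*$ inverts $\nabla\Psi$. So $R_z(\theta)=0$ is equivalent to $\nabla\varphi(\theta)=\nabla\Psi^*(2z-\theta)$. This is the stationarity condition of the strongly convex function $\varphi(\theta)+\Psi^*(2z-\theta)$, which proves existence and uniqueness.

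Subtract the equations $R=0$ for $z$ and $z'$, and take the inner product with $P(z)-P(z')$. The term involving $\theta^*(z)-\theta^*(z')$ is nonnegative because $\varphi$ is convex. The term involving $\nabla\Psi$ is at least $\|P(z)-P(z')\|^2$. This proves (7).

Put $\Sigma=\nabla^2\varphi(\theta^*)$ and $\Omega=\nabla^2\Psi^*(2z-\theta^*)$. By the implicit function theorem, $P$ is $C^1$ with Jacobian

$$2\Sigma(\Sigma+\Omega)^{-1}\Omega=2\Sigma-2\Sigma(\Sigma+\Omega)^{-1}\Sigma.$$

By (6) its trace is at most $2b$. Gaussian integration by parts shows that the first expectation in (8) equals $\sigma^2\,\mathbb E\operatorname{div}P(z+\sigma g)\le2b\sigma^2$. The second bound then follows from (7). ∎

**Remark.** The noise $\sigma g$ has length about $\sigma\sqrt{|\mathcal I|}$, yet it moves $P$ by only $O(\sigma\sqrt b)$. This use of the divergence as an effective dimension is familiar from shape-restricted regression [11].

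A damped iteration evaluates $P$. It is a form of mirror descent under relative smoothness [9], and we give a direct proof.

**Lemma 3.** A deterministic procedure finds $\hat\theta(z)$ with $\|R_z(\hat\theta(z))\|\le1$ in $O((1+b)\log((2+b)D))$ sweeps. Writing $R=R_z(\hat\theta(z))$, the vector $\hat m(z)=\nabla\varphi(\hat\theta(z))$ satisfies

$$\hat m(z)=P(z+R/2),\qquad\|\hat m(z)-P(z)\|\le1. \tag{9}$$

*Proof.* Let $\eta=1/(2+2b)$. Start from $\theta_0=2z-\nabla\Psi(0)$, and iterate $\theta_{i+1}=\theta_i-\eta R_z(\theta_i)$ until the residual has norm at most 1.

Write $\theta^*=\theta^*(z)$, $m^*=P(z)$, $m_i=\nabla\varphi(\theta_i)$ and $c_i=\nabla\Psi(m_i)-\nabla\Psi(m^*)$. By (6), $\Delta:=\|\theta_0-\theta^*\|\le3\sqrt{bD}$. Since $R_z(\theta_i)=\theta_i-\theta^*+c_i$,

$$\theta_{i+1}=(1-\eta)(\theta_i-\gamma c_i)+\eta\theta^*,\qquad\gamma=\frac1{1+2b}.$$

The function $B(\theta)=\varphi(\theta)-\varphi(\theta^*)-\langle m^*,\theta-\theta^*\rangle$ is convex and nonnegative, vanishes at $\theta^*$, and has Hessian at most $bI$. Since $\Psi$ is convex with 3-Lipschitz gradient, $\langle m_i-m^*,c_i\rangle\ge\|c_i\|^2/3$. Hence

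$$B(\theta_i-\gamma c_i)\le B(\theta_i)-\gamma\big(\tfrac13-\tfrac{b\gamma}2\big)\|c_i\|^2\le B(\theta_i).$$

By convexity, $B(\theta_{i+1})\le q^2B(\theta_i)$, where $q=\sqrt{1-\eta}\ge\frac12$.

From $\|\nabla B\|^2\le2bB$ and $B(\theta_0)\le b\Delta^2/2$ we get $\|c_i\|\le3\|m_i-m^*\|\le3b\Delta q^i$. Also

$$\|\theta_{i+1}-\theta^*\|\le q^2\|\theta_i-\theta^*\|+(1-q^2)\|c_i\|.$$

Induction, using $1+q\le3q$, gives $\|\theta_i-\theta^*\|\le(1+9b)\Delta q^i$. Thus $\|R_z(\theta_i)\|\le(1+12b)\Delta q^i$, which yields the number of sweeps.

Finally, $\hat\theta(z)$ is the zero of $R_{z+R/2}$. Together with the Lipschitz bound, this proves (9). ∎

### 3.5 Noisy Iteration: from Exponential to Polynomial

Let $K=\lceil\log_4D\rceil$ and $\sigma_t=7\cdot2^t$. A *path* is a sequence $\mathbf z=(z_K,\dots,z_0)$ in $\mathbb R^{\mathcal I}$. It determines

$$m_{K+1}=0,\qquad m_t=\hat m(z_t),\qquad\theta=\hat\theta(z_0).$$

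We use two laws on paths.

- Under $Q$, we draw $z_t\sim\mathcal N(m_{t+1},\sigma_t^2I)$ for $t=K,\dots,0$ in turn.
- Under $Q_s$, the points $z_t\sim\mathcal N(s,\sigma_t^2I)$ are independent.

The algorithm draws a path from $Q$ and then trees from $\mu^\theta$. The law $Q_s$ describes a path aimed at a given target $s$. Define

$$\Lambda(s,\mathbf z)=\ln\frac{Q_s(\mathbf z)}{Q(\mathbf z)}=\sum_{t=0}^K\frac{\|z_t-m_{t+1}\|^2-\|z_t-s\|^2}{2\sigma_t^2},$$

$$U(s,\mathbf z)=H(s)-H(m_0)-\langle\theta,s-m_0\rangle+\Lambda(s,\mathbf z).$$

The quantity $U$ will control the logarithm of the importance weight. The next lemma bounds it for every target, however unlikely. A target far from being a fixed point of $P$ makes $\Lambda$ large, but the final tilt then favors that target by at least as much.

**Lemma 4.** Let $u=5+(2400+200K)b$. If $\|s\|^2\le bD$, then $Q_s\big(U(s,\mathbf z)\le u\big)\ge1/4$.

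*Proof.* Write $z_t=s+\sigma_tg_t$ with independent standard Gaussian vectors $g_t$. Put

$$\sigma=\sigma_0=7,\qquad r=\|s-P(s)\|,\qquad v_t=P(z_t)-P(s).$$

By (8), $\mathbb E\|v_t\|^2\le4b\sigma_t^2$.

*The path.* We have $\Lambda=A/2+M$, where

$$A=\sum_t\frac{\|s-m_{t+1}\|^2}{\sigma_t^2},\qquad M=\sum_t\frac{\langle g_t,s-m_{t+1}\rangle}{\sigma_t}.$$

The vector $m_{t+1}$ depends only on $g_{t+1}$. So the terms of $M$, in decreasing order of $t$, are martingale differences, and $\mathbb EM^2=\mathbb EA$.

The term $t=K$ of $A$ is at most $b/49$. For $t<K$, (9) gives $\|s-m_{t+1}\|\le r+\|v_{t+1}\|+1$, and hence $\mathbb E\|s-m_{t+1}\|^2\le3(r^2+1)+48b\sigma_t^2$. Since $\sum_t\sigma_t^{-2}\le4/147$,

$$\mathbb E|\Lambda|\le\tfrac12\mathbb EA+\sqrt{\mathbb EA}\le\mathbb EA+\tfrac12\le\frac b{49}+48bK+\frac{4(r^2+1)}{49}+\frac12. \tag{10}$$

*The final tilt.* Let $R=R_{z_0}(\theta)$ and $y=\|s-m_0\|$. By the definition of $R$,

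$$\theta=\nabla H(m_0)+2(s+\sigma g_0-m_0)+R.$$

Using $\|\nabla^2H\|\le1$ and $\|R\|\le1$, we obtain

$$U-\Lambda\le\tfrac12y^2-2y^2+y+2\sigma\langle g_0,m_0-s\rangle\le-y^2+\tfrac12+2\sigma\langle g_0,m_0-s\rangle. \tag{11}$$

To bound the last term, let $v=P(s+2\sigma g_0)-m_0$. By (9), $m_0=P(s+\sigma g_0+R/2)$. So (7) gives $\|v\|^2\le2\sigma\langle g_0,v\rangle+\|v\|$, and therefore $2\sigma\langle g_0,v\rangle\ge-\frac14$. It follows that

$$2\sigma\langle g_0,m_0-s\rangle\le Y+\tfrac14+2\sigma\langle g_0,P(s)-s\rangle,$$

where $Y=\langle2\sigma g_0,P(s+2\sigma g_0)-P(s)\rangle$. By (7) and (8), $Y\ge0$ and $\mathbb EY\le8b\sigma^2$.

Next, $r\le y+\|v_0\|+1$ implies $-y^2\le-r^2/3+\|v_0\|^2+1$. Substituting both bounds into (11) gives

$$U\le2-\frac{r^2}3+2\sigma\langle g_0,P(s)-s\rangle+X,\qquad X=\|v_0\|^2+Y+|\Lambda|\ge0.$$

*Combining the bounds.* The inner product is positive with probability at most $1/2$. By Markov's inequality, $X>4\mathbb EX$ with probability at most $1/4$. Outside these two events, (10) and $\mathbb E(\|v_0\|^2+Y)\le588b$ give

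$$U\le2-\frac{r^2}3+\frac{16(r^2+1)}{49}+2+2353b+192bK\le u,$$

because $16/49<1/3$. ∎

We discard the paths with $U>u$. This would favor some tuples of trees over others, so we compensate with a geometric waiting time. Weighting on a space extended by an auxiliary law such as $Q_s$ is a standard device [14, 3].

> **Algorithm 1: one weighted sample**
>
> 1. Draw $\mathbf z\sim Q$, and then $\mathbf T\sim\mu^\theta$. Put $s=s(\mathbf T)$.
> 2. If $U(s,\mathbf z)>u$, return $\mathbf T$ with weight $W=0$.
> 3. Draw independent paths $\mathbf z'\sim Q_s$ until $U(s,\mathbf z')\le u$. Let $G$ be the number drawn.
> 4. Return $\mathbf T$ with weight $W=GW_0$, where $W_0=\exp\big(H(s)-\langle\theta,s\rangle+\varphi(\theta)+\Lambda(s,\mathbf z)\big)$ uses the path from step 1.

**Lemma 5.** Let $\kappa=8e^{u+b/2}$. For every function $\Phi$ of $\mathbf T$,

$$\mathbb E[W\Phi]=Z_*\,\mathbb E_\pi\Phi,\qquad\mathbb E[W^2\Phi^2]\le\kappa Z_*^2\,\mathbb E_\pi\Phi^2.$$

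Algorithm 1 calls the procedure of Lemma 3 at most $5(K+1)$ times in expectation.

*Proof.* Let $a_s=Q_s(U\le u)$, which is at least $1/4$ by (6) and Lemma 4. Given that step 3 is reached with $\mathbf T$ and $\mathbf z$, we have $\mathbb EG=1/a_s\le4$ and $\mathbb EG^2\le2/a_s^2$. This proves the bound on the number of calls.

By the definition of $W_0$,

$$Q(\mathbf z)\,\mu^\theta(\mathbf T)\,W_0=Z_*\,\pi(\mathbf T)\,Q_s(\mathbf z). \tag{12}$$

Integrating over the paths with $U\le u$ produces a factor $a_s$, which cancels $\mathbb EG$. Summing over $\mathbf T$ proves the first identity.

Under $\mu^\theta$ the vector $s$ has mean $m_0$ and total variance at most $b$. Jensen's inequality and Lemma 1 give

$$\ln Z_*\ge\varphi(\theta)+\mathbb E_{\mu^\theta}\big[H(s)-\langle\theta,s\rangle\big]\ge\varphi(\theta)+H(m_0)-\langle\theta,m_0\rangle-\frac b2.$$

Hence $W_0\le Z_*e^{U+b/2}$. Apply this to one factor of $W_0^2$, and (12) to the other. We get

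$$\mathbb E[W^2\Phi^2]\le Z_*^2e^{u+b/2}\sum_{\mathbf T}\pi(\mathbf T)\,\Phi(\mathbf T)^2\,a_s\cdot\frac2{a_s^2}\le\kappa Z_*^2\,\mathbb E_\pi\Phi^2.\qquad∎$$

We can now prove the main result. As in [19], the Beta moments of the function $f$ are assumed to be available at unit cost.

**Theorem 2.** There is an absolute constant $C$ with the following property. Take any complete and decomposable SPN, any product Dirichlet prior, and any $D\ge2$ observations of positive likelihood. Let each $f(w_e)$ have finite posterior variance, and let $\varepsilon,\delta\in(0,\frac12)$. In expected time

$$O\big(|\mathcal S|\;D^{1+C\beta}\log^2D\;\varepsilon^{-2}\log(1/\delta)\big)$$

one can compute $\hat Z$, and $\hat M_e$ for all edges $e$, such that each of the inequalities

$$|\hat Z-Z(\boldsymbol\alpha)|\le\varepsilon Z(\boldsymbol\alpha),\qquad|\hat M_e-M_p(f(w_e))|\le\varepsilon\,\mathrm{sd}_p(f(w_e))$$

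holds with probability at least $1-\delta$.

The same guarantee holds for any function $F(\mathbf w)$ of finite posterior variance. Its additional cost is one evaluation, per sample, of the mean of $F$ under a product of Dirichlets.

*Proof.* Let $\bar F(\mathbf T)$ be the mean of $F$ under $\mathrm{Dir}((\alpha_e+N_e)_e)$. By (2), $\mathbb E_\pi\bar F=M_p(F)$ and $\mathrm{sd}_\pi(\bar F)\le\mathrm{sd}_p(F)$.

Draw $n=\lceil32\kappa/\varepsilon^2\rceil$ independent samples $(\mathbf T^j,W^j)$ from Algorithm 1, and set

$$\hat Z=\frac1n\sum_jW^j\prod_dV(\mathbf x_d;\bar{\mathbf w}),\qquad\hat M=\frac{\sum_jW^j\bar F(\mathbf T^j)}{\sum_jW^j},$$

with $\hat M=0$ if all the weights vanish. Apply Lemma 5 to $\Phi=1$ and to $\Phi=\bar F-M_p(F)$. By Chebyshev's inequality, each of

$$\Big|\frac1{nZ_*}\sum_jW^j-1\Big|\le\frac\varepsilon2,\qquad\Big|\frac1{nZ_*}\sum_jW^j\big(\bar F(\mathbf T^j)-M_p(F)\big)\Big|\le\frac\varepsilon2\,\mathrm{sd}_\pi(\bar F)$$

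fails with probability at most $1/8$. When both hold, $\hat Z$ has the required accuracy and $|\hat M-M_p(F)|\le\varepsilon\,\mathrm{sd}_\pi(\bar F)$. Medians over $O(\log(1/\delta))$ repetitions reduce the failure probability to $\delta$.

By Lemmas 3 and 5, one sample costs $O((1+b)\log D\,\log((2+b)D))$ sweeps in expectation, which is $O(2^\beta\log^2D)$. Updating the sums for all edges takes $O(|\mathcal S|)$ time per sample. Since $1\le K\le\log_2D$ and $b=4\beta$, we have $2^\beta\kappa=O(D^{C\beta})$ for an absolute constant $C$. A sweep costs $O(D|\mathcal S|)$, which gives the stated bound. ∎

Replacing $\delta$ by $\delta/|\mathcal S|$ makes all the inequalities hold together. For polynomial moments the error can also be made relative.

**Corollary 1.** Fix $r$. The posterior mean of any monomial of degree $r$ in the weights, at the same or at different sum nodes, can be estimated to relative error $\varepsilon$ in the time of Theorem 2, with $C$ depending on $r$.

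*Proof.* Here $\bar F$ is a ratio with $r$ factors above and $r$ below, each of the form $\alpha_i+N_i+t$ with a fixed $t\ge0$. Every edge lies in some induced tree, so $D\rho_i\le\beta$. As $\mathbf T$ varies, each factor changes by a ratio of at most $1+D/\alpha_i\le e^{D\rho_i}\le e^\beta$. Hence $\mathrm{sd}_\pi(\bar F)\le e^{2r\beta}M_p(F)$. The proof of Theorem 2 bounds the error in terms of $\mathrm{sd}_\pi(\bar F)$, so it suffices to run the algorithm with accuracy $\varepsilon e^{-2r\beta}$. ∎

## 4 Applications in Mini-Batch Moment Matching

Assumed density filtering matches the statistics $M_p(\ln w_e)$, and Bayesian moment matching uses $M_p(w_e)$ and $M_p(w_e^2)$ [16, 19]. Theorem 2 supplies these statistics for the true posterior given a whole batch, so that one projection replaces $D$ of them. For every constant $c$, a batch of size $D\le ca/L$ takes time linear in $|\mathcal S|$ and polynomial in $D$ and $1/\varepsilon$. At that load, the bound from (3) is exponential in $D$.

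The constant $C$ in our proof is of order $10^4$, so Theorem 2 is a complexity result and not a practical bound. When $\beta<2$, a simpler method has small constants. The *collapsed Gibbs sampler* chooses $d$ uniformly and resamples $T_d$ from $\pi$ given the other trees. This is the tree distribution of Section 2.1 with weights $(\alpha_e+N_e^{-d})/(\alpha_k+N_k^{-d})$, where the counts omit $T_d$. One step costs $O(|\mathcal S|)$.

**Proposition 1.** If $\beta<2$, then from any state of positive probability the collapsed Gibbs sampler is within total variation distance $\varepsilon$ of $\pi$ after $\lceil\frac{2D}{2-\beta}\ln\frac D\varepsilon\rceil$ steps.

*Proof.* Add one tree $T'$ to the counts, and consider an edge $e=(k,j)$ of $T'$. Let $\alpha'$ denote the hyperparameters plus the previous counts. The contribution of node $k$ to the log-weight of a tree $T$ changes by one of

$$0,\qquad-\ln(1+1/\alpha'_k),\qquad\ln(1+1/\alpha'_e)-\ln(1+1/\alpha'_k).$$

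These values lie in an interval of length at most $\rho_e$. So the total change, as a function of $T$, has range of length at most $\beta/D$. Replacing one of the other trees therefore tilts the conditional law of $T_d$ by a function $\psi$ with range of length at most $2\beta/D$.

Along the tilts $e^{t\psi}$, $0\le t\le1$, the probability of an event $E$ has derivative $\mathrm{Cov}(\mathbb I_E,\psi)$. Its absolute value is at most $\frac12\cdot\frac\beta D$. So the two conditional laws are within $\beta/(2D)$ in total variation.

Now couple two states that differ in one tree, using the same $d$ and an optimal coupling. Their expected Hamming distance after one step is at most $1-\frac1D+\frac\beta{2D}$. By path coupling [1], this contraction extends to all pairs of states, since the support of $\pi$ is a product set. Its diameter is at most $D$, so the distance to $\pi$ after $t$ steps is at most $D\exp(-t(2-\beta)/(2D))$. ∎

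## 5 Conclusion

The linear dependence on network size in the theorem of Zhao and Gordon extends from one observation to any batch of bounded load, with no further condition on the DAG. The extension also covers mixed moments and the marginal likelihood. It is approximate, and its cost is exponential in the load. Theorem 1 shows that both features are necessary under standard hypotheses. We leave open whether the factor $D^{O(\beta)}$ can be replaced by a function of $\beta$ times a fixed power of $D$.

## References

[1] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

[2] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM*, 2003.

[3] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. Royal Statistical Society B*, 2006.

[4] H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Trans. Algorithms*, 2014.

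[5] R. Eldan and R. Gross. Decomposition of mean-field Gibbs distributions into product measures. arXiv:1708.05859.

[6] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 2001.

[7] P. Khosravi, Y. Choi, Y. Liang, A. Vergari and G. Van den Broeck. On tractable computation of expected predictions. *NeurIPS*, 2019.

[8] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022. arXiv:2202.08907.

[9] H. Lu, R. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optimization*, 2018.

[10] H. Maennel. Exact marginal inference in Latent Dirichlet Allocation. arXiv:2004.00115.

[11] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

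[12] A. Moitra, A. Risteski and D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361.

[13] K. Nakamura, M. Nishino and N. Yasuda. Variance computation for weighted model counting with knowledge compilation approach. *AAAI*, 2026. arXiv:2601.03523.

[14] R. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

[15] H. Poon and P. Domingos. Sum-product networks: a new deep architecture. *UAI*, 2011.

[16] A. Rashwan, H. Zhao and P. Poupart. Online and distributed Bayesian moment matching for parameter learning in sum-product networks. *AISTATS*, 2016.

[17] D. Sontag and D. Roy. Complexity of inference in latent Dirichlet allocation. *NIPS*, 2011.

[18] S. Yokoi and I. Sato. Top-down Bayesian posterior sampling for sum-product networks. arXiv:2406.12353.

[19] H. Zhao and G. Gordon. Linear time computation of moments in sum-product networks. *NIPS*, 2017. arXiv:1702.04767.

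[20] H. Zhao, P. Poupart and G. Gordon. A unified approach for learning the parameters of sum-product networks. *NIPS*, 2016.
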